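# The Optimal Trade-off Between Detection Delay and Control Loss in Dynamic Watermarking of Finite Markov Decision Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study dynamic watermarking of a finite Markov decision process with mean time between false alarms at least $B$ and control loss at most $\varepsilon$ per step. For unknown stationary ergodic attacks that preserve the support of the transitions, Tang, Song and Gupta guarantee a mean delay of $(4+o(1))\log B/I(Q,R)$, at a loss fixed by the strength of the watermark. We obtain $\log B/I(Q,R)+O(\log\log B+1/\varepsilon)$ for any strength and any loss.

We then find the minimax delay to first order, as $\varepsilon\to0$ and $B\varepsilon\to\infty$, against a known class of attackers who have a finite hidden state and adapt to past actions. This result assumes an irreducible plant with action-independent supports and unique optimal actions, support and mixing conditions on the class, and a positive information rate $I$. The delay is $\log(B\varepsilon)/I+K/\varepsilon$ if the rate $I_0$ available without a watermark is zero, and $\log(B\varepsilon)/I+\log(1/\varepsilon)/I_0$ otherwise. We compute the constants for replay and spoofing attacks on a sensor network.

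## I. Introduction

Autonomous vehicles, power grids and sensor networks act on measurements that an adversary may be able to forge. Dynamic watermarking is an active defense: the controller randomizes its actions and checks that the reported measurements respond as the plant would. The random actions are suboptimal, and the plant pays for them throughout its attack-free operation. The designer must therefore balance detection delay, false alarms and control loss.

### A. Related Work

Watermarking was developed for linear systems in [1], [2]. Tang, Song and Gupta [3] extended it to finite Markov decision processes (MDPs), using a stationary watermark and the detector of [4]. At threshold $c$, they bound the mean delay by $(1+o(1))c/I(Q,R)$ and the mean time between false alarms from below by $e^{(1+o(1))c/4}$. They also show that the control loss is linear in a weak watermark. They give no lower bound on the delay, and they study the trade-off numerically. The factor 4 can be removed by standard mixture likelihood ratios [5], [6]. Our concern is the dependence on the loss.

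Spending resources only under suspicion is an established idea. Assaf and Ritov [7] alternate sequential tests with idle periods, and Naha et al. [8] switch a watermark on when the posterior probability of an attack on a linear Gaussian system is high. For independent observations, first-order optimal rules are known under a fixed sampling budget [9], controlled sensing [10], and fixed experiment budgets with least favorable laws [11].

The closest result is due to Cao [12]. For a risk-monitoring problem with a finite design, where labels are bought at a rate $b$ proportional to $1/\log B$, the optimal delay has the form $\log B/h+C/b+O(\log\log B)$. Thus neither the additive form nor the wait-then-test design is new, and that remainder is sharper than the one in our minimax theorem. To our knowledge, no earlier result determines the trade-off for controlled Markov data with a hidden state and an opponent who reacts to the watermark.

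### B. Contribution of the Paper

Theorem 1 improves the main theorem of [3] in its own setting, by separating the information rate from the control loss.

Theorem 2 is our main result. Under Assumptions 1 and 2 below, and for $I>0$, it gives matching upper and lower bounds throughout the range $\varepsilon\to0$, $B\varepsilon\to\infty$. It needs no least favorable attack. The lower bound converts the remaining delay of an arbitrary scheme into the power of a test, and shows that the hidden state has little effect on this conversion.

Under the same assumptions, Theorem 3 shows that stationary watermarks lose an unbounded factor when $I_0=0<I$. Theorem 4 evaluates the constants for attacks that cannot sense the current action.

### C. Outline

Section II formulates the problem and Section III states the delay bounds. Section IV treats stationary watermarks, Section V gives the application, and Section VI concludes. The proofs are in the appendices.

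### D. Notations

Logarithms are natural, and $\mathrm{KL}$ is relative entropy. The symbols $\mathbb P_\infty,\mathbb E_\infty$ refer to the attack-free, or null, law. The letter $c$ denotes positive constants that may change between occurrences and never depend on $B$ or $\varepsilon$. We often use the Donsker–Varadhan inequality
$$\mathbb E_Pf\le \mathrm{KL}(P\|P')+\log\mathbb E_{P'}e^f. \tag{1}$$

## II. Problem Formulation

Consider an MDP with finite state set $\mathcal X$, finite action set $\mathcal A$ with $|\mathcal A|\ge2$, kernel $R(x'|x,a)$, cost $g$ and discount factor $\alpha$. Let $J^*$ be the optimal value and $\gamma^*$ a deterministic optimal policy. Define
$$\Delta(x,a)=g(x,a)+\alpha\sum_{x'}R(x'|x,a)J^*(x')-J^*(x)\ge0.$$
With $\Delta_t=\Delta(X_t,A_t)$, the excess discounted cost of any policy is $\mathbb E\sum_t\alpha^t\Delta_t$.

The controller receives reports $Y_t$, which equal $X_t$ in the absence of an attack. An action $A_t\ne\gamma^*(Y_t)$ is a *probe*. Let $\Delta_{\min}$ and $\Delta_{\max}$ be the extreme values of $\Delta$ over probes.

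After seeing $Y_t$, a *scheme* either raises the alarm, so that $T=t$, or chooses $A_t$. It may use the record $(Y_0,A_0,\dots,Y_t)$ and private coins. The history $H_t$ is this record together with the indicator of $\{T=t\}$. It is *live* if $t<T$. We consider only histories of positive probability. By averaging over the coins (Kuhn's theorem), we may take the law of each decision to be a function of the record.

### A. The Attack Model

An attack begins at an unknown time $\tau$, and $Y_\tau$ is the last authentic report. A *stationary attack* draws $Y_{t+1}\sim\phi(\cdot|X_t,X_{t+1},Y_t)$. The model of [3] is the case without dependence on $Y_t$.

Suppose that $(X_t,Y_t)$ has one recurrent class under $\phi$ and a stationary policy $\tilde\gamma$. Let $\pi^{Y,A}(y,a)Q(y'|y,a)$ be the stationary law of $(Y_t,A_t,Y_{t+1})$, with $Q=R$ on rows of zero mass. As in [3], put
$$I(Q,R)=\sum_{y,a}\pi^{Y,A}(y,a)\,\mathrm{KL}\big(Q(\cdot|y,a)\,\|\,R(\cdot|y,a)\big).$$

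More generally, an *attack class* consists of a finite set $\mathcal Z$ of hidden states, an initial state $Z_\tau=z_0(Y_\tau)$, and nonempty compact convex sets $\Phi(z,y)$ of kernels $k(z',y'|a)$. At time $t$ the attacker selects $k_t\in\Phi(Z_t,Y_t)$, and then
$$(Z_{t+1},Y_{t+1})\sim k_t(\cdot|A_t).$$
The attacker knows the scheme. Its information $\mathcal G_t$ consists of $H_t$, the hidden states so far, and its own coins. In particular, it sees all past actions but not $A_t$.

The following assumptions are used from Theorem 2 onward, with a constant $\lambda\in(0,1)$.

**Assumption 1.** The support $\mathcal S(y)$ of $R(\cdot|y,a)$ does not depend on $a$, and the graph $y\to\mathcal S(y)$ is strongly connected. The positive entries of $R$ are at least $\lambda$, and $\Delta_{\min}>0$.

**Assumption 2.** Write $k(y'|a)=\sum_{z'}k(z',y'|a)$.

1. Every $k\in\Phi(z,y)$ has $k(\cdot|a)$ supported in $\mathcal S(y)$.
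2. Each $\Phi(z,y)$ contains a kernel $k^0$ with $k^0(y'|a)\ge\lambda$ for all $a$ and all $y'\in\mathcal S(y)$.
3. There is $m\ge1$ such that $\mathbb P(Z_{s+m}=z\mid\mathcal G_s,H_{s+m})\ge\lambda$ for all $z$ and all live $H_{s+m}$, under every scheme, attack and initial hidden state.

Two families satisfy Assumption 2 for small enough $\lambda$.

*Sensor-reading attacks.* Take $Z_t=X_t$ and $k=R(x'|x,a)\phi(y'|x,x',y)$, where $\phi$ is chosen at each step from a compact convex set of kernels with support exactly $\mathcal S(y)$. Suppose the graph is aperiodic, and choose $m$ so that any two states are joined by a path of length $m$. Each such hidden path produces each feasible sequence of reports with probability bounded below, which gives condition 3. This family includes every attack of [3] for which $R$ and $\phi$ are positive.

*Blind attacks.* Take $\mathcal Z$ to be a point, and allow every $k(y'|a)=q(y')$ with $q$ supported in $\mathcal S(y)$. This covers every way of forging feasible reports without sensing the current action, including replay and simulation of a virtual plant.

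### B. Performance Criteria

We use Lorden's worst-case delay [13], which dominates the mean delay of [3]:
$$\mathrm{MD}=\sup\mathbb E[T-\tau\mid H_\tau=h].$$
The supremum is over $\tau$, live histories $h$, and the attacks under consideration. Further,
$$\mathrm{MTBFA}=\mathbb E_\infty T,\qquad \mathrm{Loss}=\limsup_{N\to\infty}\frac{\mathbb E_\infty\sum_{t<T\wedge N}\Delta_t}{\mathbb E_\infty[T\wedge N]}.$$
A scheme is *admissible* if $\mathrm{MTBFA}\ge B$ and $\mathrm{Loss}\le\varepsilon$. For a given attack class, $\mathrm{MD}^*(B,\varepsilon)$ is the infimum of MD over admissible schemes.

## III. Change Detection with Adaptive Watermarking

### A. Performance Bound for Unknown Stationary Attacks

Fix any stationary watermarked policy $\tilde\gamma$, and let $w=\max\{1,\lceil3\Delta_{\max}/\varepsilon\rceil\}$. At each time $s\in\{w,2w,\dots\}$, launch a test with its own uniform variable $\zeta\in(0,1)$ and the statistic
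$$M_n=\int\prod_{t=s}^{s+n-1}\frac{q(Y_{t+1}|Y_t,A_t)}{R(Y_{t+1}|Y_t,A_t)}\,dq.$$
Under $dq$ the rows of $q$ are independent, each uniform on the simplex over the support of the corresponding row of $R$.

At age $n\ge1$, the test raises the alarm if $M_n\ge B$. Otherwise it retires if $M_n<\zeta n^2$. The controller uses $\tilde\gamma$ while some test is running, and $\gamma^*$ at other times. A transition that is impossible under $R$ raises the alarm at once.

**Theorem 1.** For $B\ge16$ and $0<\varepsilon\le1$, this scheme is admissible. Let $\phi$ be a stationary attack such that $(X_t,Y_t)$ has one recurrent class under $\tilde\gamma$, $Q$ and $R$ have the same zeros, and $I(Q,R)>0$. Then, with $c_\phi$ independent of $B$ and $\varepsilon$,
$$\mathrm{MD}\le\frac{\log B}{I(Q,R)}+c_\phi\Big(\log\log B+\frac1\varepsilon\Big).$$

**Proof:** See Appendix A. ∎

### B. The Optimal Trade-off

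Fix an attack class. For an initial report $y$ and a randomized, history-dependent $n$-step policy $\pi$, let $P^\pi_{\infty,y}$ be the null law of the record. Let $\mathcal P^\pi_y$ be the set of its laws under all attacks and all laws of the initial hidden state. Define
$$I(n)=\min_y\sup_\pi\min_{P\in\mathcal P_y^\pi}\mathrm{KL}(P\|P^\pi_{\infty,y}),\qquad I=\lim_{n\to\infty}\frac{I(n)}n.$$
Define $I_0(n)$ and $I_0$ in the same way, with $\pi$ fixed to $\gamma^*$. Then $I_0\le I$.

An *audit* runs a randomized policy up to a bounded stopping time, and then either *flags* or *clears*. Its *cost* is $\mathbb E_\infty\sum_t\Delta_t$ and its *size* is $\mathbb P_\infty(\text{flag})$. Its *power* is the infimum of $\mathbb P(\text{flag})$ over attacks and initial hidden states. For $p<1$, put
$$C(p)=\lim_{\delta\downarrow0}\inf\{\text{cost}:\ \text{size}\le\delta,\ \text{power}\ge p\},\qquad K=\lim_{p\downarrow0}\frac{C(p)}p.$$
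Thus $K$ is the least cost per unit of power. Appendix B shows that these quantities are well defined.

**Theorem 2.** Suppose that Assumptions 1 and 2 hold and $I>0$. Let $\varepsilon\to0$ and $B\varepsilon\to\infty$, at any relative speed.

(a) If $I_0=0$, then $\Delta_{\min}\le K<\infty$ and
$$\mathrm{MD}^*(B,\varepsilon)=(1+o(1))\Big(\frac{\log(B\varepsilon)}I+\frac K\varepsilon\Big).$$

(b) If $I_0>0$, then
$$\mathrm{MD}^*(B,\varepsilon)=(1+o(1))\Big(\frac{\log(B\varepsilon)}I+\frac{\log(1/\varepsilon)}{I_0}\Big).$$

**Proof:** See Appendices B and C. ∎

Case (a) occurs when the attacker can imitate the unwatermarked plant exactly (Lemma 7), so it is the case in which a watermark is indispensable. For a class consisting of one attack as in Theorem 1, we have $I\ge I(Q,R)$ for every such $\tilde\gamma$; see the end of Appendix A.

## IV. Performance Loss with Stationary Watermarking

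**Theorem 3.** Suppose that Assumptions 1 and 2 hold and $I_0=0$. There is $c>0$, depending only on $\lambda$, with the following property. If a scheme has $\mathrm{MTBFA}\ge B$ and probes with probability at most $\beta>0$ after every live history, then
$$\mathrm{MD}\ge\frac{c\log(B\beta)-1}{\beta}.$$

**Proof:** See Appendix D. ∎

Consider the watermark $(1-\beta)\gamma^*+\beta\nu$ of [3], where the fixed policy $\nu$ probes with positive probability in every state. The loss constraint forces $\beta=O(\varepsilon)$. With any detector, the delay is then at least of the order of the product $\log(B\varepsilon)\cdot\varepsilon^{-1}$. By Theorem 2(a), the optimal delay has the order of the sum $\log(B\varepsilon)+\varepsilon^{-1}$.

## V. Application to Replay and Spoofing Attacks

### A. The Constants for Blind Attacks

For a stationary policy $\gamma$, define
$$G_\gamma(y,y')=\prod_aR(y'|y,a)^{\gamma(a|y)}\quad\text{for }y'\in\mathcal S(y),$$
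with all other entries zero. Let $\rho$ denote the spectral radius, and put $R^*_y=R(\cdot|y,\gamma^*(y))$.

We also use an *auxiliary problem* with no dynamics and no adversary. An experimenter repeatedly chooses a pair $(y,a)$, pays $\Delta(y,a)$, and sees an independent sample. Its law is $R(\cdot|y,a)$ under $P_0$ and $R^*_y$ under $P_1$. Define $C^\circ$ for this problem as $C$ was defined above.

**Theorem 4.** Under Assumption 1, the class of blind attacks has $I_0=0$ and the following properties.

(a) $I=-\log\min_\gamma\rho(G_\gamma)$. This is positive if and only if $R$ depends on the action.

(b) $C=C^\circ$.

(c) Suppose that $I>0$ and that the likelihood ratio $R^*_y(\cdot)/R(\cdot|y,a)$ has the same $P_0$-law for all probes $(y,a)$. Let $L_n$ be the likelihood ratio of $n$ probes, and let $N^*=\min\{n\ge1:L_n\le1\}$. Then
$$K=\Delta_{\min}\frac{E_0N^*}{P_1(N^*=\infty)}=\Delta_{\min}\exp\sum_{n\ge1}\frac{P_0(L_n>1)+P_1(L_n\le1)}n.$$

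**Proof:** See Appendix E. ∎

When $R$ does not depend on $y$, the quantity in (a) is the channel umlaut information of [14].

### B. Power Management for a Sensing Network

In the example of [3], the action affects $R$ only through the probability, $0.2$ or $0.8$, that the sensor is next active. Restrict the model to its recurrent class, and assume that the optimal actions are unique.

Every row sum of $G_\gamma$ has the form $0.8^\theta0.2^{1-\theta}+0.2^\theta0.8^{1-\theta}$. This is at least $0.8$, with equality at $\theta=1/2$, so $I=\log(5/4)$.

The walk $\log_4L_n$ has steps $\pm1$. It moves up with probability $0.2$ under $P_0$ and $0.8$ under $P_1$. Hence $E_0N^*=4/3$ and $P_1(N^*=\infty)=3/5$. Against all blind attacks,
$$\mathrm{MD}^*(B,\varepsilon)=(1+o(1))\Big(\frac{\log(B\varepsilon)}{\log(5/4)}+\frac{20\,\Delta_{\min}}{9\,\varepsilon}\Big).$$

For comparison, flipping the action with probability $\beta$ costs at least $\beta\Delta_{\min}$ per step. It gives $I(Q,R)=0.6\beta\log4$ against the virtual plant $q=R_y^*$. The expression $4\log B/I(Q,R)$ from [3] is therefore at least $4.8\,\Delta_{\min}\log B/\varepsilon$.

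## VI. Conclusion

An adaptive watermark separates the delay caused by the false alarm constraint from the delay caused by the loss constraint. Under Assumptions 1 and 2, and for $I>0$, we determined both contributions to first order. For general attack classes the constants are variational, and we give no algorithm to compute them. It remains open whether the lower bound holds without the mixing condition in Assumption 2.

## Appendix A: Proof of Theorem 1

While a test runs, the policy is $\tilde\gamma$. We may therefore couple the test with a run that uses $\tilde\gamma$ forever and is independent of $\zeta$.

*Admissibility.* Under the null, $M_n$ is a mean-one martingale. A test survives age $n$ with probability at most $\mathbb P_\infty(M_n\ge\zeta n^2)\le n^{-2}$, so its mean duration is below 3. At most $(T\wedge N)/w$ tests start before $T\wedge N$. Hence $\mathrm{Loss}\le3\Delta_{\max}/w\le\varepsilon$.

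By Ville's inequality, each test raises the alarm with probability at most $1/B$. If $\mathbb E_\infty T<\infty$, this gives $1\le\mathbb E_\infty T/(wB)$. Thus $\mathrm{MTBFA}\ge B$.

*Growth of one test.* Write $\iota=I(Q,R)$. Let $f=\log(Q/R)$ on feasible transitions and $f=0$ elsewhere. Let $F_n$ be the sum of $f$ over the first $n$ transitions of the test. In the coupled run, set $M_n=\infty$ after an infeasible transition.

For a row with $k$ feasible successors and counts $n_1,\dots,n_k$ summing to $n'\le n$,
$$\int\prod_iq_i^{n_i}dq=\binom{n'+k-1}{k-1}^{-1}\binom{n'}{n_1,\dots,n_k}^{-1}\ge(n+1)^{-k}\prod_iQ_i^{n_i}.$$
With $d=|\mathcal X|^2|\mathcal A|$, it follows that
$$\log M_n\ge F_n-d\log(n+1). \tag{2}$$
By the Poisson equation for the finite chain $(X_t,Y_t)$, the process $F_n-n\iota$ is a martingale with bounded increments plus a bounded term. So $F_n/n\to\iota$, and $\inf_{n\ge1}M_n/n^2>0$ almost surely. There are finitely many initial states. Hence there is $p>0$ such that each test launched at or after $\tau$ retires with conditional probability at most $1-p$.

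*Delay.* Follow the first test launched at or after $\tau$. Whenever the followed test retires, follow the next one launched. The mean number followed is at most $1/p$, so the mean waiting time is at most $w/p$.

Truncate at a fixed horizon. Let $\ell_j$ be the durations of the followed tests, and put $\Sigma=\sum_j\ell_j$. By (2), a retired test has $F_{\ell_j}\le(d+2)\log(1+\ell_j)$. The last test satisfies this bound with $\log B+\max|f|$ added, since its statistic was below $B$ one step earlier.

For $\kappa\ge1$ we have $\log(1+\ell)\le\log\kappa+\ell/\kappa$. Optional stopping for each followed test therefore yields
$$\Big(\iota-\frac{d+2}\kappa\Big)\mathbb E\Sigma\le\log B+c(1+\log\kappa).$$
Take $\kappa=\max\{\log B,2(d+2)/\iota\}$ and remove the truncation. Then $\mathbb E\Sigma\le\log B/\iota+c\log\log B$, which proves the theorem. ∎

Under $\tilde\gamma$ we also have $\mathbb E_\infty e^{F_n}=1$ and $\mathbb EF_n\ge n\iota-c$ from every initial state. By (1), this proves the claim $I\ge I(Q,R)$ made after Theorem 2.

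## Appendix B: Proof of the Upper Bounds in Theorem 2

### A. Preliminary Results

The set $\mathcal P_y^\pi$ is convex, since the attacker can randomize. It is also compact. Indeed, by convexity of $\Phi$ the attacker's coins can be averaged out, leaving an initial law and finitely many choices from compact sets.

Conditioned on an initial record, an attack continues as an attack with a random initial hidden state. The chain rule then shows that $I(n)$ and $I_0(n)$ are superadditive. Hence $I=\sup_nI(n)/n$, and likewise for $I_0$.

Each step has likelihood ratio at most $1/\lambda$, so $I<\infty$. Moreover, a finite MD implies a finite MTBFA. Indeed, from any live history, the null probability of an alarm within $2\,\mathrm{MD}$ steps is at least $\lambda^{2\mathrm{MD}}/2$.

**Lemma 5.** For $0<\mu<I$ there is $n$ with the following property. For each initial report, there are an $n$-step policy and a bounded function $\xi$ of the record such that $\mathbb E_\infty e^\xi=2/3$, and $\mathbb E\xi\ge n\mu$ under every attack and initial hidden state. If $\mu<I_0$, the policy can be taken to be $\gamma^*$.

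**Proof:** Choose $n$ and $\pi$ so that the minimal divergence is at least $n\mu+\log3$, and let $P^*$ attain the minimum. Write $P_\infty=P^\pi_{\infty,y}$. The projection inequality for convex sets [15, Theorem 2.2] states that
$$\mathbb E_P\log(P^*/P_\infty)\ge\mathrm{KL}(P^*\|P_\infty)\quad\text{for all }P\in\mathcal P^\pi_y.$$
Take $\xi=\log\big((1+P^*/P_\infty)/3\big)$. ∎

A *confirmation* runs these blocks in succession and adds their scores $\xi$. It clears when the sum is at most $-b$, and it raises the alarm when the sum is at least $\ell$.

**Lemma 6.** For $\eta\in(0,1)$ there are $b>0$ and $c_b\ge1$ such that the following holds for all $\ell\in(0,\infty]$. Under the null, a confirmation raises the alarm with probability at most $e^{-\ell}$, and its mean length and cost are at most $c_b$. Under any attack, it clears with probability at most $\eta$.

**Proof:** Under the null, the exponential of the sum is a supermartingale, and $\mathbb E_\infty\xi\le\log(2/3)$. Ville's inequality and optional stopping give the null claims. Under attack, Azuma's inequality bounds the clearing probability by
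$$\sum_{j\ge1}\exp\Big(-\frac{(b+jn\mu)^2}{8j\max|\xi|^2}\Big),$$
which tends to zero as $b\to\infty$. ∎

**Lemma 7.** If $I_0=0$, then for every $y$ and $n$ there is an attack from $y$ whose $n$-step record under $\gamma^*$ has the null law. Its initial hidden law can be chosen to give each state mass at least $\lambda$.

**Proof:** We have $I_0(n+m+|\mathcal X|)=0$, so such an attack exists for that horizon from some report and some hidden law. Condition it on a feasible path to $y$ of length between $m$ and $m+|\mathcal X|$. Assumption 2(3) gives the bound on the hidden law. ∎

We call this attack *silent*. The probability of a history is a product of a controller factor and an environment factor. Therefore, under any scheme, a silent attack gives every probe-free continuation of at most $n$ steps its null probability.

**Lemma 8.** The function $C$ does not depend on the initial report. It is finite, convex and nondecreasing on $(-\infty,1)$, and it vanishes for $p\le0$. Thus $K$ exists and is finite. If $I_0=0$, then $K\ge\Delta_{\min}$.

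**Proof:** To change the initial report, play $\gamma^*$ until the desired report appears, and flag if a deadline passes first. This costs nothing, preserves the power, and adds arbitrarily little size.

Monotonicity and the value at $p\le0$ are immediate. Convexity follows by randomizing between audits. For finiteness, run a confirmation with $\ell=\infty$ and flag if it has not cleared by a distant deadline. This gives $C(1-\eta)\le c_b$.

Against a silent attack, an audit of size at most $\delta$ flags with probability at most $\delta+\mathbb P_\infty(\text{some probe})\le\delta+\text{cost}/\Delta_{\min}$. Hence $C(p)\ge p\Delta_{\min}$. ∎

### B. The Schemes

Fix $\eta\in(0,1)$ and $0<\mu<I$. Both schemes run in cycles. A cycle consists of a *screening*, possibly followed by a confirmation. By Lemma 6, the null mean number of cycles is at least $e^\ell$.

Consider the confirmation blocks begun at or after $\tau$. Their total score never exceeds $\ell+b+\max|\xi|$, because each confirmation that clears contributes a negative amount. By optional stopping, the mean time spent in confirmations after $\tau$ is at most $\ell/\mu+c$.

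*Case (a).* Choose $p\in(0,1)$ with $C(p)\le p(K+\eta)$. For each initial report, choose an audit with power at least $p$, cost at most $p(K+2\eta)$ and size at most $p\eta/c_b$. The screening plays $\gamma^*$ for
$$w=\lceil p(K+3\eta)/\varepsilon\rceil$$
steps and then runs the audit. A flag starts a confirmation with $\ell=\log B$.

Each cycle lasts at least $w$ steps and has null mean cost at most $p(K+3\eta)$. So the scheme is admissible. Each audit begun at or after $\tau$ leads to the alarm with conditional probability at least $p(1-\eta)$. Hence
$$\mathrm{MD}\le\frac{\log B}\mu+\frac{K+3\eta}{(1-\eta)\varepsilon}+c.$$
Here $\log B=\log(B\varepsilon)+o(1/\varepsilon)$.

*Case (b).* Fix $0<\mu_0<I_0$, and take the scores $\xi$ of Lemma 5 for $\mu_0$ and $\gamma^*$. The screening runs the CUSUM recursion $W_0=0$, $W_{j+1}=(W_j+\xi_{j+1})^+$ until $W_j\ge\log(1+c_b/\varepsilon)$. A confirmation with $\ell=\log(B\varepsilon)$ follows.

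Under the null, $e^{W_j}-j$ is a supermartingale. So a screening has mean length at least $c_b/\varepsilon$, and it costs nothing. The scheme is therefore admissible.

Under attack, the mean remaining length of a screening is at most $\log(1/\varepsilon)/\mu_0+c$. The mean number of screenings that end after $\tau$ is at most $1/(1-\eta)$. Hence
$$\mathrm{MD}\le\frac{\log(B\varepsilon)}\mu+\frac{\log(1/\varepsilon)}{(1-\eta)\mu_0}+c.$$

Letting $\eta\downarrow0$, $\mu\uparrow I$ and $\mu_0\uparrow I_0$ proves both upper bounds. ∎

## Appendix C: Proof of the Lower Bounds in Theorem 2

Fix $\eta\in(0,1)$ and an admissible scheme with $D=\mathrm{MD}<\infty$. Put $\bar T=\mathbb E_\infty T\in[B,\infty)$. The null mean number of probes is at most $\varepsilon\bar T/\Delta_{\min}$. Constants may depend on $\eta$, but not on the scheme. A history $h$ has time $t$ and last report $y$.

### A. Attacks That Reveal Little Information

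Let $V(h,z)$ be the supremum of $\mathbb E[T-t]$ over attacks from $(h,z)$, so that $V(h,z_0(y))\le D$. The attacker can switch to a nearly optimal attack at any stopping time $S\in[t,T]$. Thus, under every attack,
$$V(h,z)\ge\mathbb E[S-t+V(H_S,Z_S)]. \tag{3}$$

Let $S_t$ be the first $s>t$ such that $s=T$ or $A_{s-1}$ is a probe. Write $\mathrm{KL}(H_S)$ for the divergence of the attacked law of $H_S$ from its null law, both given $h$.

**Lemma 9.** From every live $h$ and every $z$, there is an attack with
$$\mathrm{KL}(H_T)\le(I+\eta)\mathbb E[T-t]+c,$$
and there is an attack with
$$\mathrm{KL}(H_{S_t})\le(I_0+\eta)\mathbb E[S_t-t]+c.$$

**Proof:** Fix $n$, and let $y^*$ attain the minimum in $I(n)$. After a live history $h'$ ending in $y^*$, the action laws of the scheme define an $n$-step policy. Against this policy, some attack with some initial hidden law $\psi$ has a record law $P$ of divergence at most $nI$. Its conditional laws $P_z$, given the initial hidden state, satisfy
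$$\sum_z\psi(z)\mathrm{KL}(P_z\|P_\infty)\le\mathrm{KL}(P\|P_\infty)+\log|\mathcal Z|.$$
So from some state $z(h')$ there is an $n$-step attack with divergence at most $nI+\log|\mathcal Z|$. Stopping early cannot increase this divergence.

The attacker works in rounds. It uses the kernels $k^0$ until $Y_s=y^*$ and $Z_s=z(H_s)$, and then plays the corresponding block. By Assumption 2(2) and 2(3), the first phase ends within any $m+|\mathcal X|$ steps, by success or by an alarm, with probability at least $\lambda^{m+|\mathcal X|+1}$. Its mean length is thus at most a constant $c_1$ independent of $n$.

Let $\Lambda_s$ be the likelihood ratio of $H_s$, which is a null martingale. Apply (1) conditionally on $\mathcal G_s$. It shows that the mean increment of $\log\Lambda$ over a step or a block is at most the conditional divergence of that step or block. At most $1+(T-t)/n$ rounds begin. Summing up to a finite horizon, and letting the horizon grow, gives
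$$\mathrm{KL}(H_T)\le\big(nI+\log|\mathcal Z|+c_1\log(1/\lambda)\big)\big(1+\mathbb E[T-t]/n\big).$$
Taking $n$ large proves the first claim.

For the second claim, use $I_0(n)$ and $\gamma^*$, and stop at $S_t$. Up to the choice of the first probe, a block is a randomized function of the record under $\gamma^*$. This function is the same under both laws. The transition after the probe adds at most $\log(1/\lambda)$, and the rest of the argument is unchanged. ∎

Define the discounted null probability of an alarm,
$$r(h)=\mathbb E_\infty[e^{-\eta(T-t)}\mid H_t=h].$$
A similar exponential weighting appears in the lower bound of [16] for independent data. Summing a geometric series gives
$$\mathbb E_\infty\sum_{t<T}r(H_t)\le1/\eta. \tag{4}$$
Apply (1) with $f=-\eta(T-t)$ and the first attack of Lemma 9. For all $h$ and $z$,
$$V(h,z)\ge\frac{\log(1/r(h))-c}{I+2\eta}. \tag{5}$$

### B. Case (b)

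For live $h$, put $r'(h)=\mathbb E_\infty[e^{-\eta(S_t-t)}\mid H_t=h]$. Grouping the times $t$ by the value of $S_t$ gives
$$\mathbb E_\infty\sum_{t<T}r'(H_t)\le(1+\varepsilon\bar T/\Delta_{\min})/\eta.$$
Together with (4), this yields $\mathbb E_\infty\sum_{t<T}\big(Br(H_t)+r'(H_t)/\varepsilon\big)\le c\bar T$. So some live $h$ has both $r(h)\le c/B$ and $r'(h)\le c\varepsilon$.

Start the second attack of Lemma 9 at $(h,z_0(y))$, and put $x=\mathbb E[S_t-t]$. Apply (1) to $-\eta(S_t-t)$ and to $-\eta(S_t-t)+\log r(H_{S_t})$. This gives, respectively,
$$(I_0+2\eta)x\ge\log(1/\varepsilon)-c,$$
$$\mathbb E\log(1/r(H_{S_t}))\ge\log B-(I_0+2\eta)x-c.$$
By (3) and (5),
$$D\ge x+\frac{\log B-(I_0+2\eta)x-c}{I+2\eta}.$$
The right side is nondecreasing in $x$, since $I_0\le I$. Therefore
$$D\ge\frac{\log(1/\varepsilon)}{I_0+2\eta}+\frac{\log(B\varepsilon)}{I+2\eta}-c.$$
Letting $\eta\downarrow0$ proves (b).

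### C. Case (a)

Put $r_0=\min\{1,1/(B\varepsilon^2)\}$. Call $h$ *hot* if $r(h)\ge r_0$, and *cold* otherwise. Alarm histories are hot, and if $r_0=1$ they are the only hot histories. By (4), the null mean number $N_{\rm hot}$ of hot times $t\le T$ satisfies
$$N_{\rm hot}\le1+B\varepsilon^2/\eta=o(\varepsilon\bar T). \tag{6}$$
In particular, cold histories exist.

Let $U(h,z)$ be the supremum, over attacks from $(h,z)$, of the mean time to reach a hot history. It vanishes at hot histories. It satisfies (3) for stopping times not exceeding the first hot time. Put
$$u_0=\sup_hU(h,z_0(y)),\qquad u=\max\{u_0,1/\eta\},$$
$$\omega(h)=\max_zU(h,z)-\min_zU(h,z).$$

*Step 1: the delay after the first hot time.* Start any attack from $(h,z_0(y))$ with $h$ cold, and let $S$ be the first hot time. On $\{s<S\}$,
$$\mathbb E[r(H_{s+1})\mid\mathcal G_s]\le\lambda^{-1}\mathbb E_\infty[r(H_{s+1})\mid H_s]\le\lambda^{-1}e^\eta r_0.$$
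Summing over $s$ gives $\mathbb Er(H_S)\le cDr_0$. Apply (3), (5) and Jensen's inequality, and take the supremum over $h$ and the attack. We obtain
$$D\ge u_0+\frac{\log(B\varepsilon^2)-\log D-c}{I+2\eta}. \tag{7}$$

*Step 2: the hidden state has little effect on $U$.* We show that
$$\mathbb E_\infty\sum_{t<T}\omega(H_t)\le c\,u\sqrt\varepsilon\,\bar T. \tag{8}$$

First we bound $U$. Use the kernels $k^0$ from $(h,z_0(y))$. By Assumption 2, each live value of $(H_{t+m},Z_{t+m})$ then has at least $\lambda^{m+1}$ times its probability under any attack from $(h,z)$. Hence
$$U(h,z)\le m+\lambda^{-m-1}u_0\le c_2u$$
for a constant $c_2$.

Split the cold times into maximal intervals within which no probe is made. Each interval starts at time 0, after a hot time, or after a probe. By (6), the null mean number of intervals is at most $c\varepsilon\bar T$.

Consider an interval starting at $h$, and let $S$ be the first time after it. Run a silent attack with horizon $n$ from $h$. The process
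$$W_s=c_2u-U(H_{s\wedge S},Z_{s\wedge S})$$
is a submartingale with values in $[0,c_2u]$. Therefore
$$\sum_{s=t}^{t+n-m}\mathbb E\operatorname{Var}(W_{s+m}\mid\mathcal G_s)\le\sum_{s=t}^{t+n-m}\big(\mathbb EW_{s+m}^2-\mathbb EW_s^2\big)\le m(c_2u)^2.$$
On $\{s+m<S\}$, Assumption 2(3) gives
$$\operatorname{Var}(W_{s+m}\mid\mathcal G_s,H_{s+m})\ge\lambda\,\omega(H_{s+m})^2/2.$$
The histories inside the interval have their null probabilities, because the attack is silent. Use the law of total variance, bound the first $m$ terms directly, and let $n\to\infty$. This gives
$$\mathbb E_\infty\Big[\sum_{t\le s<S}\omega(H_s)^2\,\Big|\,H_t=h\Big]\le cu^2.$$
Summing over intervals gives $\mathbb E_\infty\sum_{t<T}\omega(H_t)^2\le cu^2\varepsilon\bar T$. The Cauchy–Schwarz inequality now yields (8).

*Step 3: converting remaining delay into power.* Put $n=\lfloor\eta u\rfloor\ge\eta u/2$ and
$$p(h)=(1-\eta)\big(1-\min_zU(h,z)/u\big)\in[0,1-\eta].$$
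For cold $h$, build the following audit. Run the scheme as if its past were $h$, until the time $S$ which is the earlier of $t+n$ and the first hot time. A simulated alarm only ends this phase. Then run an audit of size at most $\delta$, cost at most $C(p')+\delta$, and power at least
$$p'=p(H_S)+(1-\eta)(t+n-S)/u\le1-\eta^2.$$

The combined audit has size at most $\delta$. Under every attack and initial hidden state,
$$\mathbb E[S-t+U(H_S,Z_S)]\le\max_zU(h,z).$$
So the power of the combined audit is at least $p(h)+(1-\eta)(n-\omega(h))/u$. Letting $\delta\downarrow0$ gives
$$C\Big(p(h)+(1-\eta)\frac{n-\omega(h)}u\Big)\le\mathbb E_\infty\Big[\sum_{s=t}^{S-1}\Delta_s+C(p')\,\Big|\,H_t=h\Big]. \tag{9}$$

Let $L$ be a Lipschitz constant of $C$ on $(-\infty,1-\eta^2]$, so that also $C\le L$ there. By convexity, $C(x+x')\ge C(x)+Kx'$ for $x,x'\ge0$ with $x+x'<1$.

Put $F_t=C(p(H_t))$ for $t<T$, and $F_t=0$ otherwise. Let $\chi_t$ count the hot times in $[t,(t+n)\wedge T]$, and set $\Delta_s=0$ for $s\ge T$. If $\chi_t=0$, then $C(p')=F_{t+n}$. Otherwise $C(p')\le L$. So (9) implies
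$$F_t+(1-\eta)\frac{Kn}u\le\mathbb E_\infty\Big[\sum_{s=t}^{t+n-1}\Delta_s+F_{t+n}+L\chi_t\,\Big|\,H_t\Big]+\frac{L\omega(H_t)}u. \tag{10}$$
This also holds at live hot histories, where the left side is at most $C(1-\eta^2)\le L$ and $\chi_t\ge1$.

*Step 4: summation.* Sum (10) over $t<T$ and take null expectations. Since $\sum_t\mathbb E_\infty F_{t+n}\le\sum_t\mathbb E_\infty F_t<\infty$, the terms in $F$ can be dropped. By (8),
$$(1-\eta)\frac{Kn}u\bar T\le n\varepsilon\bar T+L(n+1)N_{\rm hot}+c\sqrt\varepsilon\,\bar T.$$
Multiply by $u/(n\bar T)$, and use (6) and $u/n\le2/\eta$. We get
$$(1-\eta)K\le(1+o(1))\,u\varepsilon+c\sqrt\varepsilon.$$
Since $K>0$, it follows that $u\to\infty$. Hence eventually $u_0=u\ge((1-\eta)K-o(1))/\varepsilon$.

Insert this bound in (7). Since $\log(1/\varepsilon)=o(1/\varepsilon)$ and $\log D=o(D)$,
$$(1+o(1))D\ge\frac{(1-\eta)K}\varepsilon+\frac{\log(B\varepsilon)}{I+2\eta}.$$
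Letting $\eta\downarrow0$ proves (a). ∎

## Appendix D: Proof of Theorem 3

Assume that $D=\mathrm{MD}<\infty$, and define $r$ with $1/D$ in place of $\eta$. By (4), some live $h$ has $r(h)\le D/B$.

Starting from $h$, the attacker follows a silent attack of horizon $n\ge D$, conditioned on its initial hidden state being the actual one. It starts a new segment of this kind after each probe, and whenever a segment reaches $n$ steps.

By Lemma 7, the conditioning multiplies probabilities by at most $1/\lambda$. The transition after a probe contributes another factor of at most $1/\lambda$. So each segment has likelihood ratio at most $\lambda^{-2}$. The mean number of segments is at most $1+\beta D+D/n\le2+\beta D$.

Applying (1) with $f=-(T-t)/D$ gives
$$\log(B/D)\le1+2(2+\beta D)\log(1/\lambda).$$
Add the inequality $\log(\beta D)\le\beta D$. Then $\log(B\beta)\le c'(1+\beta D)$, where $c'$ depends only on $\lambda$. ∎

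## Appendix E: Proof of Theorem 4

The virtual plant $q=R_y^*$ shows that $I_0=0$.

*(a)* Let $\gamma$ minimize $\rho(G_\gamma)$. Write $G=G_\gamma$ and $Gv=\rho v$ with $v>0$. Put $q_y(y')=G(y,y')v(y')/(\rho v(y))$. For every distribution $q$ on $\mathcal S(y)$,
$$\sum_a\gamma(a|y)\mathrm{KL}(q\|R(\cdot|y,a))=\mathrm{KL}(q\|q_y)-\log\rho+\mathbb E_q\log v-\log v(y). \tag{11}$$
Under a blind attack, $Y_{t+1}$ and $A_t$ are independent given $H_t$. The chain rule and telescoping in (11) give $I(n)\ge-n\log\rho-c$.

For the reverse bound, each row $\gamma(\cdot|y)$ minimizes $(G_\gamma v)(y)$ with $v$ held fixed. Otherwise, replacing that row would strictly reduce the spectral radius of the irreducible matrix $G$. The first-order condition is
$$\mathbb E_{q_y}\log R(\cdot|y,a)\ge\mathbb E_{q_y}\log G(y,\cdot)\quad\text{for all }a.$$
Therefore
$$\mathrm{KL}(q_y\|R(\cdot|y,a))\le-\log\rho+\mathbb E_{q_y}\log v-\log v(y).$$
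Against every policy, the attack $q_y$ thus has divergence at most $-n\log\rho+c$. This proves the formula.

If $R$ does not depend on the action, every $G_\gamma$ is stochastic and $I=0$. Otherwise, take $\gamma$ uniform. The arithmetic–geometric mean inequality makes $G_\gamma$ substochastic with a deficient row, so $\rho(G_\gamma)<1$.

*(b)* An audit facing the virtual plant is an auxiliary test. Hence $C\ge C^\circ$.

Conversely, fix an auxiliary test and a large integer $M$. Carry out each of its experiments $(y,a)$ as follows. Draw a secret index $j^*$ uniformly from $\{1,\dots,M\}$. Play $\gamma^*$ until the $j^*$th visit to $y$, then play $a$, and return the next report as the sample. Abort and flag if either of the following happens first:

- $M^2$ steps pass;
- for some $j<j^*$ and some $y'$, more than $jR_y^*(y')+M^{2/3}$ of the first $j$ visits are followed by $y'$.

Under the null, an abort has probability $o(1)$ as $M\to\infty$, by irreducibility and Kolmogorov's maximal inequality. A returned sample has law $R(\cdot|y,a)$. So the cost does not increase, and the size increases by $o(1)$.

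Under a blind attack, the next report does not depend on the current action. We can therefore couple the run, up to and including the sample, with one that always plays $\gamma^*$ and is independent of $j^*$. In that run, consider those of the first $M$ visits that precede the abort. At most $MR_y^*(y')+M^{2/3}+1$ of them are followed by $y'$. Hence, whatever the past,
$$\mathbb P(\text{no abort and sample }y')\le R_y^*(y')+2M^{-1/3}.$$
The test has boundedly many experiments, so its power falls by at most $o(1)$. Flagging independently with probability $o(1)$ restores any target power $p<1$. Thus $C\le C^\circ$.

*(c)* In the auxiliary problem, experiments that are not probes carry no information, and the likelihood ratio is a sufficient statistic. We may therefore use only the cheapest probe. Let $\kappa$ be the infimum of $E_0N/P_1(N=\infty)$ over randomized stopping times $N\ge1$ with $E_0N<\infty$. Allowing an atom at zero would not change this ratio.

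We first show that $K=\Delta_{\min}\kappa$. Flagging when $N$ exceeds a distant deadline gives $C(P_1(N=\infty))\le\Delta_{\min}E_0N$, and so $K\le\Delta_{\min}\kappa$.

In the other direction, take a test of size at most $\delta$ and power at least $p$. Stop if it clears. If it flags, continue sampling until a fresh likelihood ratio falls below $\eta$. This continuation has a finite $P_0$-mean $c_\eta$. By Ville's inequality, it never ends with $P_1$-probability at least $1-\eta$. Hence
$$\kappa p(1-\eta)\le\text{cost}/\Delta_{\min}+\delta c_\eta.$$
Letting $\delta\downarrow0$ and then $\eta\downarrow0$ gives $K\ge\Delta_{\min}\kappa$.

To identify $\kappa$, apply a rule $N$ repeatedly to fresh samples. Let $j(n)$ be the last renewal time not exceeding $n$. A change of measure and the elementary renewal theorem give
$$E_0\frac{L_n}{L_{j(n)}}=\sum_{j\le n}P_0(j\text{ is a renewal})\,P_1(N>n-j)=n\frac{P_1(N=\infty)}{E_0N}+o(n).$$
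For $N=N^*$ we have $L_{j(n)}=\min_{j\le n}L_j$, which maximizes $L_n/L_{j(n)}$ on every path. So $N^*$ attains $\kappa$.

Finally, the ladder-epoch identity [17, Section XII.7] states that, under either law and for $0<s<1$,
$$1-Es^{N^*}=\exp\Big(-\sum_{n\ge1}\frac{s^n}nP(L_n\le1)\Big).$$
Let $s\uparrow1$, after dividing by $1-s$ in the case of $P_0$. This gives
$$P_1(N^*=\infty)=\exp\Big(-\sum_n\frac{P_1(L_n\le1)}n\Big),\qquad E_0N^*=\exp\sum_n\frac{P_0(L_n>1)}n,$$
and the series formula follows. ∎
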